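# Oracle-Free Completeness for Nested Signal Temporal Logic over Monotone and Robust Hybrid Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Signal temporal dynamic logic (STdL) states signal temporal logic (STL) properties of all executions of a hybrid program. Its known completeness theorem excludes loops and nested temporal operators, and it needs an undecidable oracle for differential equations. We give a sound calculus for STdL extended with nested, bounded until operators over first-order predicates. Punctual intervals are allowed, and loops may switch arbitrarily often in bounded time. The calculus is complete for all programs relative to the same oracle, and it needs no oracle in two settings with rational time bounds. First, for bounded specifications of *monotone* programs, which have piecewise constant rates and monotone predicates and include stopwatch automata, every valid formula is provable and validity is decidable. Second, for arbitrary polynomial dynamics, a specification is provable whenever slightly perturbed executions stay bounded and satisfy it with a margin. The second result also covers specifications that must hold at all times. Neither result relaxes a timing constraint.

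## 1 Introduction

Requirements on cyber-physical systems often relate events at different times. A request must be answered within a deadline, or an actuator must repeat a pattern after a fixed delay. Signal temporal logic (STL) [13] expresses such requirements for one execution. Differential dynamic logic (dL) [16] reasons about all executions of a hybrid program, but only through their final states. Ahmad and Jeannin [2] combined the two in signal temporal dynamic logic (STdL).

Their completeness theorem has three limitations. Programs may not contain loops, and temporal operators may not be nested; both are left as future work in [2]. In addition, proofs may consult an oracle for the first-order logic of differential equations (FOD). That oracle is undecidable, so the theorem does not promise a proof that a machine can check.

No effective calculus is complete for all of STdL [2], so removing the oracle requires restrictions. Recent work removes it for robust reachability and safety properties in dL [1, 18, 19]. Those results do not treat nested temporal operators, and the completeness theorem of [1] excludes loops under a box modality, which is where a control loop occurs.

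Our contributions are as follows.

- We extend STdL with nested, bounded until operators over first-order predicates. We give a calculus that is sound, and complete relative to FOD for all programs (Theorems 1 and 2). It reduces a temporal modality to reachability in a product of finitely many copies of the program.
- For bounded specifications with rational time bounds, and with programs and predicates that are *monotone*, we prove completeness **without an oracle**, and decidability (Theorem 3). No robustness or dwell time is assumed.
- For arbitrary programs and rational time bounds, we prove **without an oracle** every box specification that is *robustly valid*: slightly perturbed executions stay bounded and satisfy it with a margin (Theorem 4). The specification may be required initially or at all times.

Section 2 presents a running example. Section 3 defines the logic, and Section 4 develops the calculus and proves the four theorems. Sections 5 and 6 discuss future and related work, and Section 7 concludes.

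## 2 Motivation and Running Example

Consider a traction controller that pulses a brake to remove excess wheel spin $w$. For a rational drag coefficient $\kappa\ge0$, let

$$\mathsf{pulse}\equiv\big((br:=1;\ w'=-2-\kappa w^3)\ \cup\ (br:=0;\ w'=-\kappa w^3)\big)^* .$$

Write $\mathsf{on}$ for $br\ge\frac12$. Suppose that every release of the brake in the first second is matched by an application exactly one second later. Then the spin should vanish within two seconds:

$$\pi_{\sf ex}\equiv\ \square_{[0,1]}\big(\neg\mathsf{on}\to\lozenge_{[1,1]}\mathsf{on}\big)\ \to\ \lozenge_{[0,2]}\,(w<0).$$

We want to prove this from $0\le w\le1.9\wedge br=0$. A monitor that reads the execution in order would have to remember unboundedly many switching times.

It is easier to watch the first and the second second side by side. Suppose the premise holds and $w$ stays nonnegative. For all but finitely many $\tau\in[0,1]$, the brake is on at time $\tau$ or at time $1+\tau$. Hence

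$$\big(w(0)-w(\tau)\big)+\big(w(1)-w(1+\tau)\big)\ \ge\ 2\tau. \tag{1}$$

At $\tau=1$ this contradicts $w(0)\le1.9$. Inequality (1) is an ordinary invariant of two copies of the program. Our calculus makes this change of view systematic.

## 3 Nested Signal Temporal Dynamic Logic

### 3.1 Hybrid Programs

We use the programs and traces of [2]:

$$\alpha,\beta::=x:=\theta\mid ?\chi\mid x'=\theta\,\&\,\chi\mid\alpha\cup\beta\mid\alpha;\beta\mid\alpha^* .$$

Terms are polynomials with rational coefficients, and differential equations may be systems. Conditions $\chi$ are formulas of first-order real arithmetic, which we take to be quantifier-free.

A *trace* is a finite sequence of *pieces*, which are state-valued functions on consecutive closed time intervals starting at time $0$.

- An assignment yields two pieces of duration zero, holding the old and the new state.
- A test yields one piece of duration zero, followed by an error marker if the test fails.
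- A differential equation yields one piece, a solution inside $\chi$ of finite or infinite duration. If $\chi$ is false initially, it behaves as a failed test.
- Choice is union. Sequential composition concatenates traces, except that an infinite or erroneous trace of the first program is kept unchanged. The traces of $\alpha^*$ are those of $?\mathit{true}$, $\alpha$, $\alpha;\alpha$, and so on.

A *position* is a pair $(i,t)$ with $t$ in the domain of the $i$th piece, and $t$ is its *time*. Positions are ordered lexicographically. The error marker is not a position. The length $|\sigma|$ of a trace is the supremum of its times.

### 3.2 State and Trace Formulas

The state formulas of STdL are built from comparisons using $\neg,\wedge,\forall$, the final-state modality $[\alpha]\phi$ of dL, and the modalities $\langle\alpha\rangle\square_{[a,b]}\phi$ and $\langle\alpha\rangle\lozenge_{[a,b]}\phi$. Their box versions are defined by duality. The *bounds* $a,b$ are built from terms using $+,-,\min,\max$. We do not need the auxiliary normalized formulas of [2].

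The logic STdL⁺ adds state formulas $\langle\alpha\rangle_\delta\,\pi$ and $\langle\alpha\rangle^\infty_\delta\,\pi$. The bound $\delta$ is the *time unit*, and $\pi$ is a *trace formula*:

$$\pi::=\phi\mid\neg\pi\mid\pi\wedge\pi\mid\pi\,\mathsf U_I\,\pi .$$

Here $I$ is a nonempty bounded interval with endpoints in $\mathbb N$. It may be open, half-open, closed or a single point. Rational endpoints are obtained by choosing the unit. As usual, $\lozenge_I\pi\equiv\mathit{true}\,\mathsf U_I\,\pi$ and $\square_I\pi\equiv\neg\lozenge_I\neg\pi$.

The state formulas at the leaves of $\pi$ are its *atoms*. We require that either all atoms are first-order, or $\pi$ is $\square_I\phi$ or $\lozenge_I\phi$ for an arbitrary state formula $\phi$. For first-order atoms we write $[\alpha]_\delta\pi\equiv\neg\langle\alpha\rangle_\delta\neg\pi$ and $[\alpha]^\infty_\delta\pi\equiv\neg\langle\alpha\rangle^\infty_\delta\neg\pi$.

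### 3.3 Length and Satisfaction of Formulas

The length of a trace formula is given by $\|\phi\|=0$, $\|\neg\pi\|=\|\pi\|$, $\|\pi_1\wedge\pi_2\|=\max_i\|\pi_i\|$ and $\|\pi_1\mathsf U_I\pi_2\|=\sup I+\max_i\|\pi_i\|$.

**Definition 1 (Satisfaction).** Fix a unit $d>0$. An atom holds at a position if it holds in the state there, and the connectives are classical. The formula $\pi_1\mathsf U_I\pi_2$ holds at $p$ if there is $p'\ge p$ such that $\mathrm{time}(p')-\mathrm{time}(p)\in dI$, $\pi_2$ holds at $p'$, and $\pi_1$ holds throughout $[p,p')$.

Let $d,a,b$ be the values of the bounds $\delta,a,b$ in a state $v$. All traces below are traces of $\alpha$ from $v$.

- $v\models\langle\alpha\rangle\square_{[a,b]}\phi$ if some trace with $|\sigma|\ge b$ satisfies $\phi$ at all positions with time in $[a,b]$. For $\lozenge$, replace "all" by "some". This is the semantics of [2].
- $v\models\langle\alpha\rangle^\infty_\delta\pi$ if $d>0$ and some trace satisfies $\pi$ at a position $p$ with $|\sigma|\ge\mathrm{time}(p)+\|\pi\|d$.
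- $v\models\langle\alpha\rangle_\delta\pi$ if the same holds with $p$ the first position.

Thus $[\alpha]^\infty_\delta\pi$ says that $\pi$ always holds, wherever enough of the trace remains to evaluate it. By induction, the truth of $\pi$ at $p$ depends only on the positions from $p$ up to time $\mathrm{time}(p)+\|\pi\|d$.

### 3.4 Hybrid Programs as Automata

An *automaton* over $x\in\mathbb R^n$ has finitely many locations. Each location $\ell$ has a first-order condition $\chi_\ell$, and a *flowing* location also has a polynomial vector field $f_\ell$. Each edge carries one assignment or none; in the latter case it is a *skip edge*.

A *configuration* is a pair $(\ell,x)$. An *edge move* requires $x\models\chi_\ell$, follows an edge and performs its assignment. A *flow move* follows $x'=f_\ell(x)$ inside $\chi_\ell$ for a finite time. A *run* is a finite sequence of moves. Cutting a run at its edge moves gives pieces, so runs have positions as traces do.

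We build an automaton $A_\alpha$ with initial, final and error locations.

- For $x:=\theta$, take an initial and a final location, both with condition *true*, joined by an edge carrying the assignment.
- For $?\chi$, take two initial locations: a final one with condition $\chi$ and an error location with condition $\neg\chi$.
- For $x'=\theta\,\&\,\chi$, do the same and make the final location flowing. Variables not mentioned have derivative $0$.
- For $\alpha\cup\beta$, take the disjoint union.
- For $\alpha;\beta$, add skip edges from the final locations of $\alpha$ to the initial locations of $\beta$. Keep the initial locations of $\alpha$, the final locations of $\beta$, and all error locations.
- For $\alpha^*$, add skip edges from the final to the initial locations of $\alpha$, and take the union with $?\mathit{true}$.

Finally, add a flowing location $\bot$ with condition *true* and field $0$, and skip edges to it from all final and error locations. Positions at $\bot$ are ignored when a trace formula is evaluated on a run.

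**Lemma 1 (Traces and runs).** *Let $0\le T<T'$. Up to and including time $T$, the traces of $\alpha$ from $v$ are exactly the runs of $A_\alpha$ of duration $T'$ from $v$ and an initial location, with the positions at $\bot$ deleted.*

*Proof.* Before $\bot$ is added, call a run *complete* if it ends at a final or error location whose condition holds. Two facts follow by induction on $\alpha$, splitting runs at the edges added for composition and repetition.

(i) The finite-length traces are the complete runs from initial locations, and the terminating ones are those that end at a final location. Infinite traces arise by letting a last flow move continue forever.

(ii) Every state satisfies the condition of some initial location. From every configuration that satisfies its condition, a run can be completed in zero time.

Given a trace, cut it at time $T'$ or pad it in $\bot$. Conversely, if a run of duration $T'$ enters $\bot$, its earlier part is a trace. Otherwise, cut it inside a flow move after time $T$ and complete it by (ii). ∎

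## 4 Proof Calculus

### 4.1 Folding of Trace Formulas

Fix $\alpha,\delta,\pi$. Let $N=\|\pi\|$, and let $d>0$ be the value of $\delta$. Let $x$ list the variables of $\alpha$ and the free variables of the atoms.

A run of duration $(N+1)d$ is *successful* if it has a position at time $Nd$ outside $\bot$ and satisfies $\pi$ at its first position. We cut such a run into $N+1$ *lanes*. A position at time $kd+s$ with $0\le s<d$ lies in lane $k$ at *local time* $s$. This follows the stacking construction for timed automata [4, 14].

#### 4.1.1 Labellings

Replace each occurrence of an atom $\phi$ under an odd number of negations by $\neg(\neg\phi)$, and regard $\neg\phi$ as the atom. All occurrences $\phi_1,\phi_2,\dots$ of atoms are now positive, so making them true at more positions preserves the truth of $\pi$.

A *labelling* gives the label $\bot$ to the positions at $\bot$, and a set of atom indices to every other position. It is

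- *sound* if the listed atoms are true;
- *finite* if each piece splits into finitely many points and intervals of constant label;
- *successful* if the run is successful when atoms are read from the labels.

**Lemma 2 (Labellings).** *A run is successful if and only if it has a sound, finite, successful labelling.*

*Proof.* The "if" direction follows from positivity. For the converse, label each first-order atom wherever it is true. Pieces are analytic on compact intervals, so a polynomial vanishes on a piece either identically or at finitely many times. Hence this labelling is finite. For $\square_I\phi$ with arbitrary $\phi$, label $\phi$ exactly at the times in $dI$. For $\lozenge_I\phi$, label it at one witness. ∎

A *point letter* $(k,L)$ consists of a lane and a label. A *flow letter* $(L_0,\dots,L_N)$ has one label per lane. A word $u_1\dots u_m$ *describes* a labelled run if there are $0=s_0\le\dots\le s_m=d$, with $s_{j-1}<s_j$ exactly when $u_j$ is a flow letter, such that the positions before time $(N+1)d$ are partitioned into the following *cells*.

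- A point letter $u_j=(k,L)$ gives one cell $(k,j)$. It is a single position at time $kd+s_j$, labelled $L$.
- A flow letter $u_j$ gives a *flow cell* $(k,j)$ for every $k$. It has one position for each time in $(kd+s_{j-1},kd+s_j)$, all labelled $L_k$.

The cells must occur along the run in lexicographic order.

**Lemma 3 (Monitor).** *From $\pi$ one can compute a deterministic finite automaton, the* monitor*, that accepts only words ending in a flow letter. If a word describes a labelled run, the monitor accepts it exactly when the labelling is successful.*

*Proof.* The local times of letter $j$ are $\{s_j\}$ for a point letter and $(s_{j-1},s_j)$ for a flow letter. Let $s$ be any of them. Then letter $j'$ has a local time

- greater than $s$ iff some $u_i$ with $j\le i\le j'$ is a flow letter;
- less than $s$ iff some $u_i$ with $j'\le i\le j$ is a flow letter;
- equal to $s$ iff $j=j'$ or there is no flow letter from $j$ to $j'$ inclusive.

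These conditions do not depend on $s$, and they are first-order definable on words.

Let $p$ lie in lane $k$ and $p'$ in lane $k'$, and put $n=k'-k$. In units of $d$, the delay from $p$ to $p'$ lies in $(n,n+1)$, $(n-1,n)$ or $\{n\}$, according as the local time of $p'$ is greater than, less than or equal to that of $p$. Each of these sets is contained in $I$ or disjoint from it.

For cells $C\le C'$ and $p\in C$, let $E_I(C,C')$ say that $C'$ contains some $p'>p$ whose delay from $p$ is in $dI$. By the above, this does not depend on $p$. For fixed lanes it is first-order definable in the two letter indices.

It follows by induction that every subformula of $\pi$, evaluated on the positions in cells, is constant on each cell and first-order definable lane by lane. Indeed, $\pi_1\mathsf U_I\pi_2$ holds on $C$ iff either $0\in I$ and $\pi_2$ holds on $C$, or some cell $C'\ge C$ not labelled $\bot$ satisfies the following:

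- $E_I(C,C')$ holds, and $\pi_2$ holds on $C'$;
- $\pi_1$ holds on all cells in $[C,C')$, and also on $C'$ if it is a flow cell.

The cells contain every position up to time $Nd$, so this gives the correct value at the first position. There is a position at time $Nd$ outside $\bot$ iff some letter $(N,L)$ with $L\ne\bot$ precedes all flow letters. Success is therefore first-order definable on words, and Büchi's theorem [7] yields the monitor. ∎

#### 4.1.2 The folded program

The folded program runs all lanes together. It starts from a configuration of $A_\alpha$ held in fresh variables $(e,g^0)$.

Its continuous state $y$ consists of a clock $\tau$, copies $x^0,\dots,x^N$ of $x$, and guesses $g^1,\dots,g^N$ for the starting states of the later lanes. A variable $\mathit{ctl}$ holds one of finitely many *control states*. A control state records the current locations $\ell_0,\dots,\ell_N$, guessed starting locations $e_1,\dots,e_N$, and a monitor state. All these variables are fresh, so the value of $\delta$ never changes.

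In lane $k$ we allow the label $\bot$, and no other, exactly when $\ell_k=\bot$. Put

$$\mathsf{Obs}_k(L)\equiv\ 0\le\tau<\delta\ \wedge\ \chi_{\ell_k}(x^k)\ \wedge\ \textstyle\bigwedge_{i\in L}\phi_i(x^k),$$

where the last conjunction is empty for $L=\bot$. There are two kinds of *steps* from a control state $q$ to a control state $q'$.

A **jump step** is given by a lane $k$, an edge leaving $\ell_k$, and a label $L$. It tests $\mathit{ctl}=q$ and the guard $G\equiv\mathsf{Obs}_k(L)$, performs the edge's assignment on $x^k$, and sets $\mathit{ctl}:=q'$. In $q'$, lane $k$ has taken the edge and the monitor has read $(k,L)$.

A **flow step** requires all $\ell_k$ to be flowing, and is given by labels $L_k,L'_k$ for $0\le k\le N$. Put $G\equiv\bigwedge_k\mathsf{Obs}_k(L_k)$ and $D\equiv\bigwedge_k\mathsf{Obs}_k(L'_k)$. Let $y'=f$ be the system $(x^k)'=f_{\ell_k}(x^k)$, $\tau'=1$, with the guesses constant. The step is

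$$\begin{aligned}&?(\mathit{ctl}=q\wedge G);\ \tau_0:=\tau;\ \tau_1:=\tau;\ \{\tau_1'=1\};\ ?(\tau_1>\tau_0);\\&\{y'=f\ \&\ \tau=\tau_0\vee\tau=\tau_1\vee D\};\ ?(\tau=\tau_1);\ \mathit{ctl}:=q'.\end{aligned}$$

It has positive duration and enforces $D$ at all interior times. In $q'$, the monitor has read $(0,L_0)\cdots(N,L_N)(L'_0,\dots,L'_N)$.

Let $\beta$ be the choice among all steps. We use two first-order formulas.

- $\mathsf{Start}$ says that $\tau=0$, the monitor is in its initial state, $(\ell_0,x^0)=(e,g^0)$, and $(\ell_k,x^k)=(e_k,g^k)$ for $k\ge1$.
- $\mathsf{End}$ says that $\tau=\delta$, the monitor accepts, $(\ell_k,x^k)=(e_{k+1},g^{k+1})$ for $k<N$, and $\chi_{\ell_N}(x^N)$ holds.

Define

$$\mathsf{Fold}\equiv\exists\mathit{ctl}\,\exists y\,\big(\mathsf{Start}\wedge\langle\beta^*\rangle\mathsf{End}\big).$$

**Lemma 4 (Folding).** *$\mathsf{Fold}$ holds if and only if $A_\alpha$ has a successful run from $(e,g^0)$.*

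*Proof.* ($\to$) Project an execution from $\mathsf{Start}$ to $\mathsf{End}$ onto lane $k$. Its edge moves are legal because of the guards. A flow step checks $\chi_{\ell_k}$ at its start and in its interior. Its endpoint is checked by the next step that involves lane $k$. If $\tau=\delta$, it is checked instead by the first step that involves lane $k+1$, or by $\mathsf{End}$ when $k=N$.

So each lane is a run of duration $d$, and $\mathsf{End}$ makes these runs concatenate. Every position before time $(N+1)d$ receives exactly one label: interior positions of flow steps from $L'_k$, and all others when they are left. Give later positions the empty label, or $\bot$ where required. This labelling is sound and finite, and the word read by the monitor describes it. Lemmas 3 and 2 show that the run is successful.

($\leftarrow$) Take a labelling from Lemma 2. Choose $0=t_0<\dots<t_h=d$ including the local times of all edge moves and label changes before time $(N+1)d$. Start lane $k$ at the first position with time $kd$. For each $i<h$, perform the edge moves at local time $t_i$, lane by lane, and then one flow step up to $t_{i+1}$. Use the labels of the run throughout. The resulting word describes the run, so the monitor accepts and $\mathsf{End}$ holds. ∎

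### 4.2 Proof Rules

#### 4.2.1 Inherited rules

For dL formulas we use the dL calculus of [17], with the differential equation axioms of [20] and real arithmetic. In dL formulas, tests and evolution domains may be arbitrary dL formulas. This calculus is sound, and its proofs can be checked mechanically. We need three facts about it.

- **(D1)** Every valid dL formula is derivable from valid FOD formulas [16, 17].
- **(D2)** Every valid formula $P\to[x'=f(x)\,\&\,Q]P$, with $f$ polynomial and $P,Q$ first-order, is derivable without an oracle [20].
- **(D3)** Let $\gamma$ be loop-free, with first-order conditions and with differential equations whose solutions are polynomial. For first-order $P$, the program and solution axioms prove $\langle\gamma\rangle P$ equivalent to a computable first-order formula [16].

For all STdL⁺ formulas we also allow propositional reasoning, and replacement of provably equivalent formulas under $\forall x$ and $[\alpha]$.

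#### 4.2.2 Temporal axioms

We replace the temporal rules of [2] rather than extend them, because as printed in the extended report they are not all sound. Rule $(\langle:=\rangle\sqcap_t)$ with $a=b=1$, followed by normalization, derives $\langle x:=0\rangle\square_{[1,1]}\mathit{false}$. This formula is false, since no trace of an assignment has length $1$.

Let $t,a_0$ be fresh. As in [2], let $\hat\alpha$ be $\alpha$ with $t'=1$ added to every differential equation. Put $\phi_\square\equiv(t\ge a_0\to\phi)$ and $\phi_\lozenge\equiv(t\ge a_0\wedge\phi)$. For $\heartsuit\in\{\square,\lozenge\}$, let

$$\mathsf T_\heartsuit\equiv\exists a_0\exists t\,\Big(a_0=a\wedge t=0\wedge\big((b=0\wedge\langle\hat\alpha\rangle_1\heartsuit_{[0,0]}\phi_\heartsuit)\vee\langle\hat\alpha\rangle_b\heartsuit_{[0,1]}\phi_\heartsuit\big)\Big).$$

Let $\mathsf{In}$ say that $e$ is an initial location and $g^0=x$. Let $\mu$ be the program that performs one move of $A_\alpha$ on $(e,g^0)$. The temporal axioms are:

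$$\begin{aligned}
(\square)\quad&\langle\alpha\rangle\square_{[a,b]}\phi\leftrightarrow b<0\vee\mathsf T_\square\\
(\lozenge)\quad&\langle\alpha\rangle\lozenge_{[a,b]}\phi\leftrightarrow\mathsf T_\lozenge\\
(\mathrm{fold})\quad&\langle\alpha\rangle_\delta\pi\leftrightarrow\delta>0\wedge\exists e\exists g^0\,(\mathsf{In}\wedge\mathsf{Fold})\\
(\mathrm{fold}^\infty)\quad&\langle\alpha\rangle^\infty_\delta\pi\leftrightarrow\delta>0\wedge\exists e\exists g^0\,(\mathsf{In}\wedge\langle\mu^*\rangle\mathsf{Fold})
\end{aligned}$$

Applying these from left to right translates every state formula $\phi$ into a dL formula $\phi^\flat$. Inside $\mathsf{Fold}$, each atom $\phi_i$ is understood to be replaced by $\phi_i^\flat$. This is a recursion on the nesting depth of temporal modalities.

### 4.3 Soundness and Relative Completeness

**Theorem 1.** *The calculus for STdL⁺ is sound.*

*Proof.* The inherited rules preserve validity. We show by induction on the nesting depth of temporal modalities that the axioms are valid, and hence that $\phi\leftrightarrow\phi^\flat$ is valid. By the induction hypothesis, translating the atoms does not change their meaning.

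$(\square)$, $(\lozenge)$: The traces of $\hat\alpha$ from $t=0$ are those of $\alpha$, with $t$ recording the time. For $b\ge0$, the applicable disjunct of $\mathsf T_\heartsuit$ asks for a trace of length at least $b$ and inspects the times in $[0,b]$. The comparison $t\ge a_0$ restricts these to $[a,b]$. For $b<0$, a trace exists and has no position with time in $[a,b]$. So the $\square$ modality is true and the $\lozenge$ modality is false.

(fold): By Lemma 1 with $T=Nd$, the left side holds iff there is a successful run from an initial location in the current state. Apply Lemma 4.

(fold$^\infty$): Apply Lemma 1 with $T=\mathrm{time}(p)+Nd$ and $T'=T+d$, and split the run at $p$. The left side holds iff some run from an initial location in the current state reaches a configuration from which there is a successful run. The first run is an execution of $\mu^*$, and Lemma 4 handles the second. ∎

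**Theorem 2.** *The calculus is complete relative to FOD for all of STdL⁺. In particular, it is relatively complete for STdL with repetition.*

*Proof.* The temporal axioms and replacement derive $\phi\leftrightarrow\phi^\flat$. If $\phi$ is valid, then so is the dL formula $\phi^\flat$, by Theorem 1. Now use (D1). ∎

### 4.4 Completeness without an Oracle: Monotone Programs

**Definition 2 (Monotone modalities).** A modality $\langle\alpha\rangle_\delta\pi$ is *monotone* if $\delta$ is a rational constant, the atoms are quantifier-free first-order formulas, and the variables split into *parameters*, *accumulators* and *stopwatches* as follows.

1. Parameters never change. Accumulators are never assigned, and their derivatives are polynomials in the parameters.
2. Stopwatches are assigned only rational constants. The derivatives of each stopwatch are rational constants, either all nonnegative or all nonpositive.
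3. Every comparison in $\alpha$ or $\pi$ either compares a stopwatch with a rational constant, or compares a polynomial $h$ in the parameters and accumulators with $0$. For each value of the parameters, $h$ is nondecreasing along all differential equations of $\alpha$ or nonincreasing along all of them, regardless of evolution domains.

A stopwatch automaton with rectangular guards is such a program, with its location stored in a stopwatch of derivative $0$. Restrictions of this kind are necessary. Time-bounded reachability is already undecidable if resettable variables may have rates of both signs, or may be compared with one another [5].

The next lemma adapts the run contraction of Brihaye et al. [5, 6] to the folded program and to parameters.

**Lemma 5 (Short executions).** *For a monotone modality with $\delta>0$ there is $K$ with the following property. Whenever $\beta^*$ leads from one value of $(\mathit{ctl},y)$ to another, at most $K$ steps do so.*

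*Proof.* Let $\Gamma$ be the set of constants assigned to or compared with stopwatches. The *signature* of $y$ lists the signs of $\tau$, of $\delta-\tau$, of every $h(x^k)$, and of $z-\gamma$ for every stopwatch copy $z$ and every $\gamma\in\Gamma$. The formulas $G$ and $D$ of a step depend only on the signature.

Choose $\eta>0$ so small that in time $\eta$ every stopwatch moves by less than the least gap in $\Gamma$. Given an execution, mark steps in three rounds.

1. Mark the steps that change $\lfloor\tau/\eta\rfloor$. There are at most $\delta/\eta+1$ of them. The maximal unmarked stretches are *windows*, and each lasts less than $\eta$.
2. In each window, mark the first and the last assignment to each stopwatch copy $z$. Call $z$ *transient* between these two steps.
3. In each maximal stretch still unmarked, only transient stopwatches are assigned. Every other signature entry is the sign of a monotone quantity, so it changes at most twice. Mark the steps at which these entries change.

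The number of marked steps is bounded independently of the execution. Call the remaining maximal unmarked stretches *blocks*.

A block is a path in a finite graph whose vertices are pairs of a control state and a signature, and whose edges are labelled by steps. Keep the first occurrence of each edge, and remove cycles from the parts between these occurrences. This gives a path of bounded length with the same endpoints and the same set of edges. Divide the old total duration of each flow step equally among its occurrences in the new path. Keep the marked steps with their old durations.

We check, by induction along the new sequence, that it is executable with the prescribed signatures.

A non-transient variable has the same net change over a block as before, because its rate in each step is constant. It therefore has its old value at the ends of all blocks and marked steps; this includes a stopwatch just after its last assignment in a window. Within a block, the corresponding signature entries are signs of monotone quantities that agree at both ends. They remain constant throughout.

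Now let $z$ be transient. Windows keep their duration, so in both executions $z$ was assigned some $\gamma\in\Gamma$ less than $\eta$ ago. Either $z=\gamma$, or $z$ lies in the open gap of $\Gamma$ that follows $\gamma$ in its direction of movement. An assignment produces the first case. A flow step in which $z$ has nonzero rate produces the second, at all interior times and at its end. Other steps change nothing. So the entries of $z$ during and after a step are determined by the step and by its entries before the step. The same rule governs both executions.

Thus every new step sees the same signatures, at its start and in its interior, as an old occurrence of that step. Its formulas $G$ and $D$ therefore hold. No stopwatch is transient at the end, so the final values agree. ∎

**Theorem 3.** *Let $\phi$ be built from comparisons and monotone modalities by connectives and quantifiers. Without an oracle, the calculus proves $\phi$ equivalent to a computable formula of first-order real arithmetic. Hence $\phi$ is provable if and only if it is valid, and this is decidable.*

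*Proof.* By (fold) and replacement, it suffices to treat $\langle\beta^*\rangle\mathsf{End}$ for $\delta>0$. The differential equations of $\beta$ have solutions that are linear in time. By (D3), $\bigvee_{j\le K}\langle\beta^j\rangle\mathsf{End}$ is provably equivalent to a first-order formula $P_K$.

Search for the least $K$ such that $\langle\beta\rangle P_K\to P_K$ is valid. This test is decidable by (D3), and Lemma 5 ensures that the search ends.

For that $K$, both $\langle\beta\rangle P_K\to P_K$ and $\mathsf{End}\to P_K$ are derivable. Loop induction with invariant $\neg P_K$ gives $\langle\beta^*\rangle\mathsf{End}\to P_K$, and unrolling gives the converse. Finally, real arithmetic is decidable and is part of the calculus. ∎

Through axioms $(\square)$ and $(\lozenge)$, the theorem also covers the modalities of [2] when $b$ is a rational constant and $\alpha,\phi$ meet the conditions of Definition 2. There $a_0$ is a parameter and $t$ is an accumulator.

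#### 4.4.1 Running example

For $\kappa=0$, the variable $br$ is a stopwatch and $w$ is an accumulator. Theorem 3 yields a proof of

$$0\le w\le1.9\wedge br=0\ \to\ [\mathsf{pulse}]_1\,\pi_{\sf ex}. \tag{2}$$

It also computes the exact set of initial states from which $[\mathsf{pulse}]_1\pi_{\sf ex}$ holds.

### 4.5 Completeness without an Oracle: Robust Specifications

We now allow arbitrary programs. All distances use the maximum norm.

**Definition 3 (Perturbed runs).** An *$\varepsilon$-move* is a move with three relaxations.

- The condition $\chi_\ell$ is replaced by having distance at most $\varepsilon$ from the set that $\chi_\ell$ defines.
- An assignment may miss its value by at most $\varepsilon$. All other variables are unchanged, and skip edges are exact.
- A flow is any continuous, piecewise $C^1$ path with $|x'-f_\ell(x)|\le\varepsilon$.

An *$\varepsilon$-run* is a finite sequence of $\varepsilon$-moves. A trace formula holds *with margin $\varepsilon$* if it holds however each occurrence of an atom, at each position, is evaluated in a state within $\varepsilon$ of the actual one.

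In particular, a $0$-move is an exact move with $\chi_\ell$ replaced by its closure.

**Definition 4 (Robust validity).** Let $\iota$ be a first-order formula in $x$, let $\delta>0$ be rational, and let $\pi$ have first-order atoms and length $N$. Consider the $\varepsilon$-runs of $A_\alpha$ that start at an initial location within $\varepsilon$ of $\iota$. The formula $\iota\to[\alpha]_\delta\pi$ is *robustly valid* if for some $\varepsilon>0$:

- **(R1)** the states outside $\bot$ on such runs of duration at most $(N+2)\delta$ form a bounded set;
- **(R2)** if such a run has duration $(N+1)\delta$ and has a position outside $\bot$ at time $N\delta$, then $\pi$ holds at its first position with margin $\varepsilon$.

The formula $\iota\to[\alpha]^\infty_\delta\pi$ is *robustly valid* if (R1) holds for all durations, and (R2) holds for all suffixes of such runs, with time measured from the start of the suffix.

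The intervals in $\pi$ are not perturbed. Flows are perturbed in every variable, so in the unbounded case (R1) excludes variables that can drift forever.

We first construct invariants. The construction must tolerate arbitrarily many switches, so it has to preserve inequalities across edges exactly. We achieve this by approximating with an averaging operator that is positive and local.

**Lemma 6 (Arithmetic invariants).** *Let $S$ be a set of configurations of an automaton, and let $\varepsilon>0$. Let $R$ be the set of configurations reached by $\varepsilon$-runs that start within $\varepsilon$ of $S$, at the same location. If $R$ is bounded, then there is a first-order definable set $J$ with $S\subseteq J\subseteq R$ that is closed under $0$-moves.*

*Proof.* Let $M$ bound $R$. On the ball of radius $M+3$, let $F$ bound the vector fields, and let $\Lambda\ge1$ be a Lipschitz constant for the fields and the assigned polynomials. Choose a rational $r\in(0,1)$ with $4\Lambda r\le\varepsilon$. Define the *depth*

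$$\Delta_\ell(y)=\min\big(r,\ \mathrm{dist}(y,\ \text{complement of }R_\ell)\big).$$

It is $1$-Lipschitz, vanishes outside $R_\ell$, and equals $r$ on $S_\ell$. Let $|\xi|,|\xi'|\le r$. The depth has two properties.

**(a)** Let an edge $0$-move lead from $(\ell,y)$ to $(\ell',\tilde y)$, with $|y|\le M$. If $\xi$ and $\xi'$ agree except possibly in the assigned coordinate, then $\Delta_\ell(y+\xi)\le\Delta_{\ell'}(\tilde y+\xi')$.

Indeed, let $|\zeta|<\Delta_\ell(y+\xi)$. Then $y+\xi+\zeta$ is in $R_\ell$ and within $2r$ of $\chi_\ell$. It moves to $\tilde y+\xi'+\zeta$ with assignment error at most $2r+2\Lambda r\le\varepsilon$.

**(b)** Let $y:[0,s]\to\mathbb R^n$ be a flow $0$-move at $\ell$ with $|y|\le M+1$ throughout, and let $\rho=\Delta_\ell(y(0)+\xi)>0$. Then $\Delta_\ell(y(s)+\xi)\ge\min(r,\rho+\varepsilon s/2)$.

Indeed, any vector of norm below this minimum is the endpoint of a radial path $\zeta(\cdot)$ with $|\zeta(0)|<\rho$ and speed at most $\varepsilon/2$. The path $y+\xi+\zeta$ starts in $R_\ell$ and stays within $2r$ of $\chi_\ell$. Its derivative error is at most $2\Lambda r+\varepsilon/2\le\varepsilon$.

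*Construction of $J$.* Let $U_\ell(y)$ be the average of $\Delta_\ell(y+\omega)$ against a fixed smooth probability density supported on $|\omega|\le r/8$. Then $U_\ell$ is smooth, has compact support, and is within $r/8$ of $\Delta_\ell$.

For rational $h>0$, round the values of $U_\ell$ on the grid $h\mathbb Z^n$ down to multiples of $h^2$. Let $W_\ell$ interpolate the rounded values multi-affinely on each grid cube. Only finitely many of them are nonzero, so $W_\ell$ is first-order definable.

On a cube, each partial derivative of $W_\ell$ is a convex combination of difference quotients of rounded values. Each quotient is within $O(h)$ of the corresponding derivative of $U_\ell$. So both the supremum norm and the Lipschitz constant of $W_\ell-U_\ell$ are $O(h)$. Fix $h\le r/8$ such that the norm is at most $r/8$, and $F$ times the Lipschitz constant is at most $\varepsilon/4$. Put

$$J_\ell=\{y: W_\ell(y)\ge r/2\}.$$

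Since $|W_\ell-\Delta_\ell|\le r/4$, we have $S\subseteq J\subseteq R$.

*Edges.* Let $y\in J_\ell$ move to $(\ell',\tilde y)$. The number $W_\ell(y)$ is the expected rounded value at a random grid point $Z$ with $|Z-y|\le h$. The coordinates of $Z$ are independent, and the law of $Z_j$ depends only on $y_j$. We may therefore choose the corresponding point $\tilde Z$ for $\tilde y$ to agree with $Z$ outside the assigned coordinate.

Apply (a) with $\xi=Z-y+\omega$ and $\xi'=\tilde Z-\tilde y+\omega$, and average over $\omega$. This gives $U_\ell(Z)\le U_{\ell'}(\tilde Z)$. Rounding down and taking expectations preserve the inequality, so $W_\ell(y)\le W_{\ell'}(\tilde y)$.

*Flows.* Suppose a flow $0$-move from $J_\ell$ ends outside $J_\ell$. Let $t$ be the last time at which $W_\ell(y(t))=r/2$. Then $|y(t)|\le M$, and $\Delta_\ell(y(t)+\omega)\in[r/8,7r/8]$ for all $|\omega|\le r/8$.

By (b), for all small $s>0$ each of these depths grows by at least $\varepsilon s/2$ during $[t,t+s]$. Hence so does $U_\ell$, and $W_\ell$ grows by at least $\varepsilon s/4$. This contradicts the choice of $t$. ∎

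**Theorem 4.** *Every robustly valid formula $\iota\to[\alpha]_\delta\pi$ or $\iota\to[\alpha]^\infty_\delta\pi$ is provable without an oracle.*

*Proof.* Construct $\mathsf{Fold}$ for $\neg\pi$. Call the two forms of the formula the bounded and the unbounded case. Conditions (R1) and (R2) persist when $\varepsilon$ is decreased.

**Step 1: an invariant for one lane.** Remove $\bot$ from $A_\alpha$. In the bounded case, also add a clock $t$ that starts at $0$, and conjoin $0\le t\le(N+1)\delta$ to every condition. For small $\varepsilon$, the $\varepsilon$-runs of this clocked automaton last at most $(N+2)\delta$.

In both cases (R1) lets us apply Lemma 6, starting from the initial locations and $\iota$. We obtain formulas $B_\ell(x,t)$, which do not mention $t$ in the unbounded case. Choose a rational $M$ such that they all imply $|x|\le M$, and put $B_\bot\equiv|x|\le M$. Then $B$ is closed under $0$-moves of $A_\alpha$, within the time limit in the bounded case.

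In the bounded case, let $S_0$ consist of the initial locations with the states satisfying $\iota$. In the unbounded case, let $S_0=B$. In that case loop induction, arithmetic and (D2) derive $\iota\wedge\mathsf{In}\to[\mu^*]S_0(e,g^0)$. So in both cases it remains to derive

$$S_0(e,g^0)\wedge\mathsf{Start}\to[\beta^*]\neg\mathsf{End}. \tag{3}$$

**Step 2: perturbed folded runs do not reach $\mathsf{End}$.** Let $\mathsf{Box}$ say that all $|x^k|,|g^k|\le M$ and $0\le\tau\le\delta$. Turn $\beta$ into an automaton $\bar A$ over $y$, as follows.

- Each control state is a location with condition $\mathsf{Box}$.
- A jump step becomes a path $q\to[G]\to q'$, whose second edge carries its assignment.
- A flow step becomes a path $q\to[G]\to[D]\to q'$ of skip edges.

The new locations $[G]$ and $[D]$ belong to that step alone, and have conditions $G\wedge\mathsf{Box}$ and $D\wedge\mathsf{Box}$. Only $[D]$ is flowing, with the step's field. Let $\bar S$ consist of the configurations in $\mathsf{Box}$ that satisfy $\mathsf{Start}$ for some $(e,g^0)\in S_0$.

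We claim that, for small $\eta>0$, no $\eta$-run of $\bar A$ that starts within $\eta$ of $\bar S$ ends at a control state with $\mathsf{End}$ true. Suppose one does. It stays in a fixed bounded region, and the constants in $O(\eta)$ below do not depend on its number of moves.

Some visits to flowing locations may have duration zero. Replace each by a very short exact flow, and translate the rest of the run by the resulting displacement. The run is compact and has finitely many visits. So we can keep all errors below $2\eta$ and move the last state by at most $\eta$.

The clock $\tau$ now goes from $O(\eta)$ to $\delta+O(\eta)$ at rate $1+O(\eta)$. Hence the run lasts $\delta+O(\eta)$. Rescale time so that it lasts exactly $\delta$, which changes derivatives by $O(\eta)$.

Each lane is now an $O(\eta)$-run of $A_\alpha$ of duration $\delta$. The guesses $g^k$ have drifted by $O(\eta)$. By $\mathsf{Start}$ and $\mathsf{End}$, each lane $k<N$ therefore ends at the location where lane $k+1$ starts, and within $O(\eta)$ of its starting state.

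Add to each lane an offset of size $O(\eta)$, affine in time, so that lane $0$ starts in $S_0$ and consecutive lanes meet exactly. Skip edges remain exact, as do unassigned coordinates. All other errors grow by $O(\eta)$. Concatenating the lanes gives an $O(\eta)$-run of duration $(N+1)\delta$.

The word read by the monitor ends in a flow letter and describes a labelling of this run. By Lemma 3, the labelling is successful for $\neg\pi$. Each listed atom is true in some state within $O(\eta)$ of the actual one. Add to the labels all atoms that are actually true, which preserves success by positivity. Every truth value is now that of a nearby state. So for small $\eta$, this is an $\varepsilon$-run on which $\pi$ does not hold with margin $\varepsilon$.

In the bounded case this contradicts (R2). In the unbounded case, the run starts in $B$, and outside $\bot$ because the labelling is successful. By Lemma 6 its start is reached by an $\varepsilon$-run from within $\varepsilon$ of $\iota$. Prefixing that run again contradicts (R2). The claim follows.

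Every $\eta$-move of $\bar A$ starts within $\eta$ of $\mathsf{Box}$, and flow moves stay there. So the configurations reached from within $\eta$ of $\bar S$ form a bounded set. Lemma 6 gives a definable $J\supseteq\bar S$ that is closed under $0$-moves of $\bar A$ and excludes $\mathsf{End}$ at control states.

**Step 3: the derivation.** The guesses in $\mathsf{Start}$ need not lie in $\mathsf{Box}$, so we use $J$ only when they are plausible. Put $H_0\equiv\mathit{true}$, and $H_k\equiv B_{e_k}(g^k,k\delta)$ for $k\ge1$. No step changes the truth of $H_k$. For each location $l$ of $\bar A$, define

$$\mathsf{Inv}_l\equiv\bigwedge_{k=0}^N\big(H_k\to B_{\ell_k}(x^k,k\delta+\tau)\big)\ \wedge\ \Big(\bigwedge_{k=0}^N H_k\to J_l\Big).$$

At $[G]$ and $[D]$, the lane locations are those of the step's source. We prove (3) by loop induction, with the invariant that $\mathit{ctl}$ is a control state $q$ and $\mathsf{Inv}_q$ holds.

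*Initially*, the first conjunct follows from $S_0$ and $\mathsf{Start}$. If all $H_k$ hold, then the configuration is in $\bar S\subseteq J$.

*At $\mathsf{End}$*, the matching equations and the first conjunct give $H_k\to H_{k+1}$ for $k<N$. So all $H_k$ hold, and $J_q$ holds, which is impossible.

*A jump step* is a $0$-move in its lane, so it preserves the first conjunct. If all $H_k$ hold, then that conjunct and $G$ imply $\mathsf{Box}$. The step then consists of two $0$-moves of $\bar A$ and preserves $J$.

*A flow step* establishes $\mathsf{Inv}_{[D]}$ after its guard, for the same reason. Just before its main differential equation, it therefore satisfies

$$P\equiv\mathsf{Inv}_{[D]}\wedge\tau_1>\tau_0\wedge(\tau=\tau_0\vee\mathsf{Inv}_{q'}).$$

This formula is an invariant of that equation. Evolutions of duration zero change nothing. An evolution of positive duration satisfies $D$ at all but at most two times, so it is a $0$-move in every lane and preserves the first conjunct of $\mathsf{Inv}_{[D]}$. If all $H_k$ hold, it also satisfies $\mathsf{Box}$. It is then a $0$-move at $[D]$, and the edge from $[D]$ to $q'$ is a $0$-move at its endpoint. Thus $\mathsf{Inv}_{[D]}$ and $\mathsf{Inv}_{q'}$ both hold at the end.

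By (D2), the invariance of $P$ is derivable. After the test $\tau=\tau_1$, the formula $P$ implies $\mathsf{Inv}_{q'}$. All other obligations reduce by (D3) to valid formulas of real arithmetic. This derives (3), and (fold) or (fold$^\infty$) completes the proof. ∎

#### 4.5.1 Running example

For every rational $\kappa\ge0$, formula (2) is robustly valid. On an $\varepsilon$-run of duration at most $4$, the flag $br$ stays within $O(\varepsilon)$ of the constant last assigned to it, and $|w|$ grows at rate at most $2+\varepsilon$. This gives (R1).

For small $\varepsilon$, any reading of $\mathsf{on}$ within the margin still identifies the active differential equation. If $\pi_{\sf ex}$ failed under such readings, then $w\ge-\varepsilon$ on $[0,2]$, and (1) would hold up to $O(\varepsilon)$. That is impossible when $w(0)\le1.9+\varepsilon$, which gives (R2).

Theorem 4 therefore yields an oracle-free proof of (2) for the nonlinear model as well.

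## 5 Future Work

- *Complexity.* The folded program has $(2N+1)n+O(1)$ variables when $x$ has $n$ components, but its finite control can be very large. We have not determined the complexity of the decision problem in Theorem 3.
- *Richer formulas.* Nested operators here share one time unit and have bounded intervals and first-order atoms. We do not treat independent symbolic bounds inside nested formulas, or unbounded until.
- *Robust diamonds.* Theorem 4 concerns box modalities. The methods of [1] may give a counterpart for $\langle\alpha\rangle_\delta\pi$.
- *Implementation.* Lemma 6 proves that invariants exist, and enumerating proofs will find them. A practical search would need templates such as (1).

## 6 Related Work

Temporal extensions of dL begin with dTL [15] and dTL² [12], which have no time intervals. STdL [2] adds intervals, and conjectures relative completeness with loops for its own rules. Theorem 2 obtains this for the logic, with different rules. Guelev, Wang and Zhan [10] give a Hoare logic for hybrid processes that is complete relative to the duration calculus. Imada et al. [11] give a sound Hoare logic for a fragment of metric interval temporal logic. Bae and Lee [3] check STL under a bound on the variability of signals.

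Stacking unit intervals is due to work on timed automata by Bouyer, Markey, Ouaknine and Worrell [4] and by Ouaknine, Rabinovich and Worrell [14]. The latter prove time-bounded model checking of metric temporal logic decidable for timed automata. Brihaye et al. [5, 6] prove time-bounded reachability decidable for rectangular automata with nonnegative rates. Lemma 5 uses their ideas of short windows, first and last resets, and cycle removal. Theorem 3 combines these two lines of work, adds symbolic rates and thresholds, and produces proofs. We know of no earlier decidability result for bounded STL with nested punctual operators on stopwatch automata.

Fränzle [9] and Ratschan [21] showed that robustness makes safety of hybrid systems verifiable, and Ratschan [22] proved a converse theorem for barrier certificates. Lemma 6 is a converse theorem in this tradition, and like that work it starts from a perturbed reachable set. It supplies invariants that are definable in real arithmetic for switching systems. Our notion of margin follows the robust semantics of Fainekos and Pappas [8].

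Within dL, Platzer and Tan [20] prove oracle-free completeness for invariants of differential equations, on which Theorem 4 depends. Platzer and Qian prove it for open properties of compact initial value problems [18] and for robust safety of differential equations on bounded horizons [19]. Abou El Wafa and Platzer [1] prove it for robust reachability of hybrid programs. Their robustness condition is syntactic and needs no perturbed runs, so their theorem and Theorem 4 are incomparable. Theorem 4 admits loops under the box modality and nested metric operators, which their complete fragment does not.

## 7 Conclusion

Running the time slices of a trace side by side turns a nested, bounded STL formula into a reachability question with finitely many variables. This gives a sound calculus that is complete relative to FOD for programs with loops. For rational time bounds, the oracle can be removed in two cases: for all valid bounded specifications whose programs and predicates are monotone, and for all robustly valid box specifications of arbitrary hybrid programs.
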